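# ONE-POINT TERMINATION AND THE ACCURACY OF ONE-BIT FRAME QUANTIZATION ON CLOSED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-bit quantization, with canonical (least-squares) reconstruction, of frames obtained by sampling functions of bandwidth $B$ on a closed connected Riemannian manifold of dimension $m\ge2$. The samples are quasi-uniform with spacing $1/(\lambda B)$ and otherwise arbitrary, and the inputs are bounded by a fixed $\mu<1$. We terminate the frame at a single point, giving up a number of dimensions that is bounded in terms of $\lambda$ and $m$. For large $\lambda$, and $B$ large in terms of $\lambda$, the optimal uniform error is then $\exp(-\Theta(\lambda\log\lambda))$ for the worst sampling sets and $\exp(-\Theta(\lambda^m))$ for the best ones. Both upper bounds are attained by causal quantizers, and on real-analytic manifolds they hold whenever $B\ge\lambda^m$.

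## 1. Introduction

Many signals are stored or displayed as arrays of bits and recovered by a linear low-pass operation. A halftoned image on a curved surface is an example. The low-frequency signals form a finite-dimensional Hilbert space, and their samples are frame coefficients. We ask how much accuracy the redundancy of such a frame provides when every coefficient is replaced by a sign and the canonical dual frame is used for reconstruction.

For bandlimited functions on the line, one-bit sigma-delta quantization reaches every polynomial order in the oversampling ratio [DD03], and even exponential accuracy [Gün03, DGK11]. For finite frames [BPY06], the recursion stops and leaves boundary terms. Bodmann, Paulsen and Abdulbaki [BPA07] removed these terms by projecting a frame path so that it ends in the zero vector to order $K$. They obtained errors of order $N^{-K}$ from $N$ regularly spaced samples, with an alphabet growing exponentially in $K$. Faster decay with coarse alphabets was later achieved with specially designed frames or duals [KSW12, CG16].

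Much less is known on closed manifolds. Graf, Krahmer and Krause-Solberg [GKK19] analyzed the boundary effect on the circle. Krahmer and Lupoli [KrL26] took up the problem for surfaces. On the flat two-dimensional torus they obtained first- and second-order accuracy in the sample spacing for a particular uniform lattice, and faster decay in the number of samples by using elongated pixels. We know of no earlier result giving arbitrary order for irregular samples on a curved manifold.

Our main result determines the order of the optimal error exponent, for both the worst and the best quasi-uniform sampling sets. Let $M$ be a closed connected Riemannian manifold of dimension $m\ge2$. We sample the functions of bandwidth $B$ with spacing $1/(\lambda B)$, so that the redundancy is of order $\lambda^m$, and apply the $K$th-order zero-terminating projection at a single point. For inputs bounded by $\mu<1$, every such sampling set admits a causal one-bit quantizer with uniform error at most
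$$\Big(\frac{CK}{\lambda\log(K+1)}\Big)^K,$$
and suitable quasi-uniform sets admit one with error at most $(CK^{1/m}/\lambda)^K$. In each case we assume that the base of the power is at most one and that $B$ is large in terms of $K$. On a real-analytic manifold, $B\ge K$ is enough. The projection can be omitted if at most $CK^{2m}$ samples near the terminal point may take intermediate values.

Optimizing $K$ gives the rates $\lambda^{-c\lambda}$ and $e^{-c\lambda^m}$. We prove that for large $\lambda$, and $B$ large in terms of $\lambda$, both are sharp up to the constants in the exponents, even for noncausal quantizers. Thus equally dense, equally well separated sampling sets can have error exponents of different orders. The obstruction is arithmetic: when samples lie on concentric spheres, radial functions see only one integer per sphere.

As in [BO06], our quantizers pass each error on to later frame vectors. We keep them stable with an adaptive version of the vector balancing argument by which Guo, Fang and Lu [GFL26] proved the Komlós conjecture, in the form due to Karingula and Lovett [KaL26]. The main new ingredients are an extrapolation estimate from one-sided irregular samples and the constructions of extremal sampling sets. We prove no running-time bound for the deterministic quantizers. For the first error bound we also give an explicit randomized rule, which succeeds with high probability when the number of samples is at most $\exp(K^{1/4})$.

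Section 2 treats one-bit encoding for general finite frames. Section 3 introduces frames on manifolds and their termination. The upper bounds are derived in Section 4 and the matching lower bounds in Section 5.

## 2. One-bit encoding with error feedback

Throughout, $0<\mu<1$ is fixed and $\epsilon=(1-\mu)/2$. Norms without a subscript are Euclidean.

### 2.1. Encoding of sequences

**Definition 2.1.** A *one-bit quantizer* is a map $x\mapsto q$ from $[-\mu,\mu]^N$ to $\{-1,1\}^N$. It is *causal* if $q_j$ depends only on $x_1,\dots,x_j$.

We call $v_1,\dots,v_N\in\mathbb R^L$, $L\ge N$, *feedback vectors* if the first $j$ coordinates of $v_j$ vanish. The associated *feedback loop* is given by $S_0=0$ and
$$z_j=x_j+(S_{j-1})_j,\qquad u_j=z_j-q_j,\qquad S_j=S_{j-1}+u_jv_j .$$

The $j$th coordinate of the state does not change from step $j$ on, so
$$z_j=x_j+(S_N)_j. \tag{1}$$

The usual no-overload condition limits the sum of the absolute values of the weights that a sample receives. We limit instead the Euclidean norm of the weights that it sends. The next lemma makes this possible. Its proof adapts the splitting of [KaL26] and the lifting of [GFL26], which builds on [Ban98], to offsets that are revealed one at a time. The initial density is the one used in [SV26, GFL26].

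**Lemma 2.2.** *Let $v_1,\dots,v_N\in\mathbb R^L$ have norms at most $\epsilon^2/30$. There is a rule assigning signs $q_j$ to every sequence $z\in[-1+\epsilon,1-\epsilon]^N$, with $q_j$ depending only on $z_1,\dots,z_j$, such that $\sum_j(z_j-q_j)v_j\in[-\epsilon,\epsilon]^L$.*

*Proof.* We first prove the following claim by induction on $N$, for all $k\ge0$ at once. Let $\phi$ be a compactly supported probability density on $\mathbb R^L\times\{0,1\}^k$ with barycenter $\bar y$, vanishing outside a closed convex set $D\subset\mathbb R^{L+k}$. Pad the $v_j$ with zeros, and suppose that
$$\int\min\{\phi,\phi(\cdot+6v_j)\}\ge1-\epsilon/3\qquad(1\le j\le N). \tag{2}$$
Then a causal rule achieves $\bar y+\sum_j(z_j-q_j)v_j\in D$.

For $N=0$ this holds by convexity. For $N\ge1$, put $v=v_N$ and define
$$\phi'(y,0)=\tfrac12\max\{\phi(y+3v),\phi(y-3v)\},\qquad \phi'(y,1)=\tfrac12\min\{\phi(y+3v),\phi(y-3v)\}.$$
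The operation $\phi\mapsto\phi'$ is monotone, preserves mass and commutes with translations. Applying it to the minimum in (2) shows that $\phi'$ satisfies (2) for $j<N$. The barycenter of $\phi'$ is $(\bar y,\beta)$, where $6\beta\ge3-\epsilon$ by (2).

Let $I(y)=\{t\in[-3,3]:y+tv\in D\}$. Let $D'$ consist of the pairs $(y,b)$, $0\le b\le1$, for which the interval $I(y)$ is nonempty and has length at least $6b$. This set is closed. It is convex because $I((1-\theta)y+\theta y')\supset(1-\theta)I(y)+\theta I(y')$. Moreover, $\phi'$ vanishes outside $D'$.

By induction, the first $N-1$ signs lead to a point $y$ with $(y,\beta)\in D'$. Then $I(y)=[t_-,t_+]\subset[-3,3]$ has length at least $3-\epsilon\ge2$, and
$$t_-\le\epsilon\le z_N+1,\qquad t_+\ge-\epsilon\ge z_N-1.$$
If $z_N-1\notin I(y)$, then $z_N-1<t_-$, and so $z_N+1\in I(y)$. Hence one choice of $q_N$ ends in $D$, which proves the claim.

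Now take $k=0$, $D=[-\epsilon,\epsilon]^L$ and $\phi(y)=\prod_i\epsilon^{-1}\cos^2(\pi y_i/2\epsilon)$ on $D$. The derivative of $\sqrt\phi$ along a vector $w$ has $L^2$ norm $\pi\|w\|/2\epsilon$, since the mixed terms integrate to zero. By the Cauchy–Schwarz inequality,
$$\tfrac12\|\phi-\phi(\cdot+w)\|_{L^1}\le\|\sqrt\phi-\sqrt{\phi(\cdot+w)}\|_{L^2}\le\pi\|w\|/2\epsilon .$$
For $w=6v_j$ this is at most $\pi\epsilon/10<\epsilon/3$, which gives (2). ∎

**Proposition 2.3.** *If the feedback vectors have norms at most $\epsilon^2/30$, there is a causal one-bit quantizer for which $\|S_N\|_\infty\le\epsilon$ on every input.*

*Proof.* Run the loop with $(S_{j-1})_j$ clipped to $[-\epsilon,\epsilon]$ in the definition of $z_j$. Then $|z_j|\le1-\epsilon$, and Lemma 2.2 yields $\|S_N\|_\infty\le\epsilon$. Since $(S_{j-1})_j=(S_N)_j$, the clipping was never active. ∎

For smaller feedback vectors there is an explicit rule, a variant of the self-balancing walk of [ALS21].

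**Proposition 2.4.** *Let the feedback vectors have norms at most $\kappa\le1$. Obtain $q_j$ by rounding $z_j+\kappa^{-1}\langle S_{j-1},v_j\rangle$ randomly and without bias to an adjacent odd integer. For each input, with probability at least $1-2(L+N)e^{-\epsilon^2/2\kappa}$, all $q_j$ are $\pm1$ and $\|S_N\|_\infty\le\epsilon$.*

*Proof.* We have $u_j=-\kappa^{-1}\langle S_{j-1},v_j\rangle+\xi_j$ where, given the past, $\xi_j$ has mean zero and lies in an interval of length two. For $\theta\in\mathbb R^L$ and $t=\langle\theta,v_j\rangle$, the bound $\|v_j\|^2\le\kappa$ implies
$$\kappa\|\theta-\kappa^{-1}tv_j\|^2+t^2\le\kappa\|\theta\|^2 .$$
Hoeffding's lemma and induction therefore give $\mathbb E e^{\langle\theta,S_j\rangle}\le e^{\kappa\|\theta\|^2/2}$.

Consequently, each coordinate of $S_N$, and each number $\kappa^{-1}\langle S_{j-1},v_j\rangle$, exceeds $\epsilon$ in modulus with probability at most $2e^{-\epsilon^2/2\kappa}$. If none does, then by (1) every number being rounded has modulus at most $\mu+2\epsilon=1$. ∎

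### 2.2. Encoding of vectors

The coefficient sequences of a frame with $N$ elements form a subspace $U\subset\mathbb R^N$. Let $P$ be the orthogonal projection onto $U$. The vector reconstructed from $q$ with the canonical dual frame has the coefficient sequence $Pq$.

**Proposition 2.5.** *Let $0<\eta\le\epsilon^2/45$ and $\delta>0$. Suppose that for each $j$ there is a vector $w_j\in\mathbb R^N$, supported on the indices greater than $j$, with*
$$\|w_j\|\le\eta,\qquad |g_j-\langle w_j,g\rangle|\le\delta\|g\|\quad\text{for all }g\in U. \tag{3}$$
*Then a causal one-bit quantizer achieves $\|P(x-q)\|_\infty\le\delta/\eta$ for all $x\in[-\mu,\mu]^N$.*

*If (3) holds only for $j$ outside a set $Z$, the same bound is achieved with outputs $q_j\in[-1,1]$ for $j\in Z$ and $q_j=\pm1$ elsewhere.*

*Proof.* Let $e_j$ be the standard basis vectors. By (3), $\|P(e_j-w_j)\|\le\delta$. Hence
$$v_j=\big(w_j,\ \eta\delta^{-1}P(e_j-w_j)\big)\in\mathbb R^{2N}$$
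are feedback vectors of norm at most $\sqrt2\eta\le\epsilon^2/30$. By (1), $x-q=\sum_ju_j(e_j-w_j)$. The second block of $S_N$ is thus $\eta\delta^{-1}P(x-q)$, and Proposition 2.3 applies.

For $j\in Z$, take $w_j=0$ and $v_j=0$, and replace the output by $z_j$. This makes $u_j=0$ without changing the states. ∎

### 2.3. A lower estimate for the quantization error

**Lemma 2.6.** *Let $U_0\subset U$ be a subspace of dimension $D\ge1$, with orthogonal projection $P_0$. Suppose that $\{-1,1\}^N$ splits into $Q$ classes, within each of which $\|P_0(q-q')\|\le\delta\sqrt N$. If every $x\in U\cap[-\mu,\mu]^N$ admits a sign vector $q$ with $\|x-Pq\|\le E\sqrt N$, then*
$$E+\delta\ge\frac\mu3\sqrt{\frac DN}\;Q^{-1/D}.$$

*Proof.* The set $U_0\cap[-\mu,\mu]^N$ is covered by $Q$ balls in $U_0$ of radius $(E+\delta)\sqrt N$. Vaaler's theorem [Vaa79] states that every $D$-dimensional central section of this cube has volume at least $(2\mu)^D$. The unit ball of $U_0$ has volume at most $(2\pi e/D)^{D/2}$. Comparing volumes gives the claim. ∎

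## 3. Frames terminated at one point of a manifold

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$. Fix a point $o\in M$ and a number $0<\sigma\le1/2$. From now on, $c$ and $C$ denote positive constants that depend only on $M,o,\sigma,\mu$ and may change from line to line.

### 3.1. Frames obtained by sampling

**Definition 3.1.** Let $\Delta\ge0$ be the Laplace–Beltrami operator. For $B\ge1$, let $E_B$ be the real span of its eigenfunctions with eigenvalue at most $B^2$.

A finite set $X\subset M$ is an *$h$-net* if its points are at least $\sigma h$ apart and every point of $M$ is within distance $h$ of $X$. We write
$$N=|X|,\qquad \lambda=\frac1{hB},\qquad \|g\|_X=\Big(\sum_{p\in X}g(p)^2\Big)^{1/2}.$$

Here $N$ is comparable to $(\lambda B)^m$, and $\dim E_B$ is comparable to $B^m$ by Weyl's law. We use the Marcinkiewicz–Zygmund inequalities on manifolds [FM11]: there is a $\lambda_0$ such that for $\lambda\ge\lambda_0$, every $h$-net and every $g\in E_B$,
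$$\|g\|_{L^2}\le Ch^{m/2}\|g\|_X,\qquad \|g\|_{L^\infty}\le C\max_{p\in X}|g(p)|. \tag{4}$$
We always assume $\lambda\ge\lambda_0\ge1$.

**Definition 3.2.** Let $V\subset E_B$ be a subspace. The vectors representing evaluation at the points of $X$ form a frame for $V$. Its *canonical reconstruction* $R_V:\mathbb R^X\to V$ assigns to an array the least-squares fit from $V$. The *optimal one-bit error* is
$$\mathcal E(X,V)=\sup\Big\{\min_{q\in\{-1,1\}^X}\|g-R_Vq\|_{L^\infty}:\ g\in V,\ \max_X|g|\le\mu\Big\}.$$

### 3.2. Zero-terminating projections

**Definition 3.3.** Let $f(p)\in E_B$ represent evaluation at $p$. For $K\ge1$, the *$K$th-order zero-terminating projection at $o$* is the orthogonal projection onto
$$E_B^{(K)}=\{\partial^\alpha f(o):|\alpha|<K\}^\perp=\{g\in E_B:\partial^\alpha g(o)=0\text{ for }|\alpha|<K\}.$$

On the circle, $f$ is a harmonic frame path and this is the projection of [BPA07]. The codimension of $E_B^{(K)}$ is at most $K^m$, regardless of $B$.

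**Remark 3.4.** The full space contains the constants, and the possible means of a sign vector are $2/N$ apart. Hence $\mathcal E(X,E_B)\ge1/N$ whenever $\mu\ge1/N$, as was observed for the circle in [GKK19]. Without termination, the error is therefore at best polynomially small when $B$ is a power of $\lambda$.

We next order the samples. Choose $R>0$ so that every exponential map is a diffeomorphism on the ball of radius $3R$ and distorts distances there by a factor of at most two. Since $M$ is connected, there are points $o_0=o,o_1,\dots,o_J$ whose open $R$-balls cover $M$, with each $o_i$, $i\ge1$, within $R/2$ of an earlier one. Write $\chi_i=\exp_{o_i}$, identifying each tangent space with $\mathbb R^m$.

**Definition 3.5.** For $p\in X$, let $i(p)$ be the least $i$ with $\operatorname{dist}(p,o_i)<R$, and let $t(p)=\operatorname{dist}(p,o_{i(p)})$. We list $X$ in decreasing lexicographic order of $(i(p),t(p))$, breaking ties arbitrarily. Causality refers to this order.

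Two properties follow directly.

(O1) Every sample at distance less than $t(p)$ from $o_{i(p)}$ comes later than $p$.

(O2) If $i(p)\ge1$, then $t(p)\ge R/2$.

**Lemma 3.6.** *For each $K\ge1$ there is a $B_0(K)\ge K$ such that, for $B\ge B_0(K)$, $g\in E_B$ and every $i$,*
$$|\partial^\alpha(g\circ\chi_i)(y)|\le(CB)^KB^{m/2}\|g\|_{L^2}\qquad(|\alpha|=K,\ \|y\|\le R).$$
*If $M$ and its metric are real-analytic, one may take $B_0(K)=K$.*

*Proof.* Elliptic regularity gives $\|g\|_{H^j}\le C_jB^j\|g\|_{L^2}$. The operators $(\nabla^j)^*\nabla^j$ and $\Delta^j$ have the same principal symbol, so
$$\|\nabla^jg\|_{L^2}^2\le(B^{2j}+C_j'B^{2j-1})\|g\|_{L^2}^2 .$$
A partial derivative of order $j$ equals $\nabla^jg$, evaluated on coordinate fields of length at most two, plus derivatives of lower order. Once $B$ is large in terms of $K$, its $L^2$ norm on $\|y\|\le2R$ is therefore at most $C(2B)^j\|g\|_{L^2}$ for all $j\le K+m$, with $C$ independent of $j$. The Sobolev inequality on a ball of radius $1/B$ gives the assertion.

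In the analytic case, $G(\cdot,t)=\cosh(t\sqrt\Delta)g$ is harmonic on $M\times\mathbb R$. We use the interior estimates for elliptic equations with analytic coefficients [MN57], rescaled to small balls. They provide a $\varrho_0>0$ such that, for $\varrho\le\varrho_0$, each derivative of order $K$ at $(y,0)$ is at most $(CK/\varrho)^K$ times the root mean square of $G$ on the ball of radius $\varrho$ about that point. This root mean square is at most $C\varrho^{-m/2}e^{\varrho B}\|g\|_{L^2}$. Take $\varrho=\varrho_0K/B$. ∎

## 4. Upper bounds for the maximal error

### 4.1. Extrapolation from later samples

**Definition 4.1.** For $0<b\le a$, the *plate* with center $\zeta\in\mathbb R^m$ is
$$\Pi(\zeta;a,b)=\{y:\ \|y-\zeta\|\le a,\ \big|\|y\|-\|\zeta\|\big|\le b\}.$$

A polynomial that is large at a boundary point of a ball must be large on a whole plate inside the ball. The next lemma shows that the plate can be made $s$ times thicker at a cost exponential in $s$. A related tradeoff for equally spaced points of an interval appears in [CR92].

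**Lemma 4.2.** *There is a $\gamma=\gamma(m)\in(0,1)$ with the following property. Let $1\le s\le K$ be integers, let $r>0$, and put*
$$a=\gamma r/K,\qquad b=\gamma sr/K^2. \tag{5}$$
*Let $t=\|y_0\|\ge4mr$, and let $\Phi$ be a real polynomial of degree at most $K$. Then there is a plate $\Pi(\zeta;a,b)$ with $\|\zeta\|\ge r$, contained in $\{y:\|y\|<t,\ \|y-y_0\|\le4mr\}$, at every point $y$ of which*
$$|\Phi(y_0)|\le2(6e)^s|\Phi(y)|.$$

*Proof.* We may assume that $y_0=te_m$. We may also assume $\Phi(y_0)\ne0$, since otherwise the plate for the polynomial $1$ will do. For $\xi\in\mathbb R^{m-1}$, let
$$\omega(\xi)=\frac{(2\xi,\,1-\|\xi\|^2)}{1+\|\xi\|^2}.$$
This stereographic map takes the unit ball onto the upper unit hemisphere, and on that ball $\|\xi-\xi'\|\le\|\omega(\xi)-\omega(\xi')\|\le2\|\xi-\xi'\|$. For $\theta\in\mathbb R^m$, set
$$\xi(\theta)=\frac rt(\sin\theta_1,\dots,\sin\theta_{m-1}),\qquad y(\theta)=(t-r\sin^2\theta_m)\,\omega(\xi(\theta)).$$
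With $\ell=\lceil K/s\rceil$, so that $K\le s\ell\le2K$, define
$$F(\theta)=\Phi(y(\theta))\,(1+\|\xi(\theta)\|^2)^K\,\sin^s(\ell\theta_m)\prod_{i=1}^m\cos^{2K}\theta_i .$$
This is a trigonometric polynomial of degree at most $6K$ in each variable. Since $1+\|\xi(\theta)\|^2\le\prod_{i<m}(1+\sin^2\theta_i)$, we have $|F(\theta)|\le|\Phi(y(\theta))|$.

Let $A=\max|F|$. The function $|F|$ is invariant under each reflection $\theta_i\mapsto\pi-\theta_i$ and under $\theta_m\mapsto-\theta_m$. Its maximum is therefore attained at some $\theta^*\in[-\frac\pi2,\frac\pi2]^{m-1}\times[0,\frac\pi2]$. Bernstein's inequality gives $|\partial_i^jF|\le(6K)^jA$. As $\partial_m^sF(0)=s!\,\ell^s\Phi(y_0)$ and $s!\,\ell^s\ge(K/e)^s$, we get
$$|\Phi(y_0)|\le(6e)^sA. \tag{6}$$
The first derivative bounds also give
$$|F(\theta)|\ge A/2\quad\text{whenever }\|\theta-\theta^*\|_\infty\le\frac1{12mK}. \tag{7}$$

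If $F$ vanishes to order $j$ on a hyperplane $\theta_i=\vartheta$, Taylor's formula yields $A\le A(6K|\theta_i^*-\vartheta|)^j/j!$. Hence $|\theta_i^*-\vartheta|\ge j/(6eK)$. Applying this with $j=2K$ and with $j=s$, we find
$$|\theta_i^*|\le\frac\pi2-\frac1{3e}\quad(1\le i\le m),\qquad \sin\theta_m^*\ge\frac s{26K}. \tag{8}$$

Put $\zeta=y(\theta^*)$, so that $\|\zeta\|\ge t-r\ge t/2\ge r$, and let $y\in\Pi(\zeta;a,b)$. We show that $y=y(\theta)$ for some $\theta$ as in (7).

The number $(t-\|y\|)/r$ differs from $\sin^2\theta_m^*$ by at most $\gamma s/K^2$. By (8) it is positive for small $\gamma$, and its square root $\tau_m$ satisfies $|\tau_m-\sin\theta_m^*|\le26\gamma/K$. In particular, $\|y\|<t$.

The unit vectors $y/\|y\|$ and $\zeta/\|\zeta\|$ differ by at most $4a/t$. Since $\|\xi(\theta^*)\|\le1/4$, for small $\gamma$ we can write $y/\|y\|=\omega(\xi)$ with $\|\xi\|\le1$. The numbers $\tau_i=t\xi_i/r$, $i<m$, then satisfy $|\tau_i-\sin\theta_i^*|\le4\gamma/K$.

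By (8), all $\sin\theta_i^*$ stay a fixed distance away from $\pm1$. For small $\gamma(m)$, the angles $\theta_i=\arcsin\tau_i$ are thus defined and lie in the cube in (7). It follows that $|\Phi(y)|\ge A/2$, and (6) gives the asserted inequality. Finally, $\|y(\theta)-y_0\|\le r+2\sqrt m\,r\le4mr$. ∎

Given $K,s,r$, we call $\chi_i(\Pi(\zeta;a,b))$ an *admissible plate* if $a,b$ are as in (5), $\|\zeta\|\ge r$, and $\Pi(\zeta;a,b)$ lies in the open ball of radius $R$. Put $C_1=\max\{\lambda_0,8m/R\}$.

**Proposition 4.3.** *Let $1\le s\le K\le n$, $B\ge B_0(K)$, $\lambda\ge C_1n/K$ and $r=nh$. Suppose that every admissible plate contains at least $\nu$ points of the $h$-net $X$, and that*
$$2(6e)^s\nu^{-1/2}\le\eta\le\epsilon^2/45 .$$
*Then for every subspace $V\subset E_B^{(K)}$ there is a causal one-bit quantizer with*
$$\|R_V(x-q)\|_{L^\infty}\le\eta^{-1}n^{m/2}\Big(\frac{Cn}{\lambda K}\Big)^K\quad\text{for all }x\in[-\mu,\mu]^X.$$
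*The same bound holds for every subspace $V\subset E_B$ if the outputs at the samples within distance $4mr$ of $o$ may lie anywhere in $[-1,1]$. There are at most $Cn^m$ such samples.*

*Proof.* Since $B\ge K$, we have $4mr\le R/2$. Let $Z$ be the set of samples at distance less than $4mr$ from $o$. Separation gives $|Z|\le Cn^m$.

Let $p\in X\setminus Z$, and write $p=\chi_i(y_0)$ with $i=i(p)$. By (O2), $t=\|y_0\|\ge4mr$. Let $Y$ consist of the points $y$ with $\chi_i(y)\in X$, $\|y\|<t$ and $\|y-y_0\|\le4mr$. There are at most $Cn^m$ of them, and by (O1) the corresponding samples come later than $p$.

For every polynomial $\Phi$ of degree at most $K$, Lemma 4.2 and the hypothesis on plates give
$$|\Phi(y_0)|\le\eta\Big(\sum_{y\in Y}\Phi(y)^2\Big)^{1/2}.$$
By the Riesz representation theorem, there are weights $w_p\in\mathbb R^Y$ with $\|w_p\|\le\eta$ such that $\Phi(y_0)=\sum_{y\in Y}w_p(y)\Phi(y)$ for all these polynomials.

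For $g\in E_B$, let $\Phi$ be the Taylor polynomial of $g\circ\chi_i$ of degree $K-1$ at $y_0$. By Lemma 3.6 and (4), the remainder on $Y$ is at most
$$\frac{(CrB)^K}{K!}B^{m/2}\|g\|_{L^2}\le\Big(\frac{Cn}{\lambda K}\Big)^K\|g\|_X .$$
Since $\|w_p\|_1\le Cn^{m/2}$, it follows that
$$\Big|g(p)-\sum_{y\in Y}w_p(y)\,g(\chi_i(y))\Big|\le\delta\|g\|_X,\qquad \delta=n^{m/2}\Big(\frac{Cn}{\lambda K}\Big)^K .$$

For $p\in Z$, take $w_p=0$. If $g\in E_B^{(K)}$, its Taylor polynomial of degree $K-1$ at $o$ vanishes, and the same remainder estimate gives $|g(p)|\le\delta\|g\|_X$.

Proposition 2.5, applied to $U=V|_X$, now bounds the error on $X$ by $\delta/\eta$ in both cases. The second inequality in (4) extends the bound to $M$. ∎

### 4.2. Arbitrary nets

**Theorem 4.4.** *There is a constant $C$ with the following property. Let $K\ge1$, $B\ge B_0(K)$ and $\lambda\ge CK/\log(K+1)$. For every $h$-net $X$ and every subspace $V\subset E_B^{(K)}$, there is a causal one-bit quantizer with*
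$$\|R_V(x-q)\|_{L^\infty}\le\Big(\frac{CK}{\lambda\log(K+1)}\Big)^K\quad\text{for all }x\in[-\mu,\mu]^X.$$
*The same bound holds for every subspace $V\subset E_B$ if the outputs at a fixed set of at most $CK^{2m}$ samples near $o$ may lie anywhere in $[-1,1]$.*

*Proof.* Take $s=\lceil\log(K+1)/14\rceil$ and $n=AK^2/s$, where $A\ge4/\gamma$ is a constant to be chosen. Then $a=\gamma AhK/s$ and $b=\gamma Ah\ge4h$.

Consider an admissible plate. The smaller plate $\Pi(\zeta;a/2,b/2)$ has volume at least $ca^{m-1}b$. In the chart, each of its points is within $2h$ of a sample, and this sample lies in $\Pi(\zeta;a,b)$. The number of samples in the admissible plate is therefore at least
$$c\,a^{m-1}b\,h^{-m}\ge c(\gamma A)^2K/s=:\nu .$$
Here we have used $m\ge2$. Since $s(6e)^{2s}\le e^{7s}\le e^7\sqrt{K+1}$, we obtain $2(6e)^s\nu^{-1/2}\le CA^{-1}K^{-1/4}$. Fix $A$ so that this is at most $\eta=\epsilon^2K^{-1/4}/45$.

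We have $n/K\le14AK/\log(K+1)$, so the assumption on $\lambda$ allows us to apply Proposition 4.3. Its prefactor $\eta^{-1}n^{m/2}$ is polynomial in $K$ and is absorbed into $C^K$. ∎

**Remark 4.5.** The feedback vectors in this proof can be computed by solving least-squares problems, and their norms are at most $\epsilon^2K^{-1/4}/30$. Once they are known, the rule of Proposition 2.4 uses $O(N^2)$ arithmetic operations. For each input, it attains the bound of Theorem 4.4 with probability at least $1-6N\exp(-15K^{1/4})$.

### 4.3. Nets adapted to thin plates

An arbitrary net may miss plates that are much thinner than $h$. We now construct nets that meet them.

**Theorem 4.6.** *There is a constant $C$ with the following property. Let $K\ge1$, $B\ge B_0(K)$ and $\lambda\ge CK^{1/m}$. There is an $h$-net $X$, with points at least $h$ apart, for which both conclusions of Theorem 4.4 hold with the error bound $(CK^{1/m}/\lambda)^K$.*

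*Proof.* Take $s=1$, $\eta=\epsilon^2/45$, $\nu=\lceil(12e/\eta)^2\rceil$ and $n=AK^{1+1/m}$, with a constant $A\ge1/\gamma$ to be chosen. Then
$$a\ge\gamma Ah,\qquad a^{m-1}b=(\gamma Ah)^m. \tag{9}$$
By Proposition 4.3, it suffices to find an $h$-separated set with at least $\nu$ points in each admissible plate. Any maximal $h$-separated set containing it is then the required net.

For each chart $\chi_i$ and each $t\in b\mathbb Z\cap[r/2,2R]$, choose a maximal $a/4$-separated subset of the sphere $\|y\|=t$. Around each chosen point take the spherical cap of chordal radius $a/4$. These caps cover the sphere, and each has area at least $ca^{m-1}$.

Every admissible plate contains the image of a cap. Indeed, choose $t$ within $b/2$ of $\|\zeta\|$, and a cap containing $t\zeta/\|\zeta\|$. Its points are within $b/2+a/2\le a$ of $\zeta$.

Place $\nu$ uniformly distributed points on every cap, all independently, and map them into $M$. In each chart, a given ball of radius $h$ in $M$ meets at most $C(h/b+1)$ of the spheres, and at most $C$ caps on each sphere. A random point of such a cap falls into the ball with probability at most $C(h/a)^{m-1}$. By (9), the expected number of random points in the ball is at most
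$$C\nu(J+1)\Big(\frac hb+1\Big)\Big(\frac ha\Big)^{m-1}\le\frac CA .$$
Fix $A$ so that this is at most $1/8$.

For each pair of random points, consider the bad event that their distance is less than $h$. The bad events involving a given point have total probability at most $1/8$. Hence those sharing a point with a given bad event, including that event itself, have total probability at most $1/4$.

The Lovász local lemma [AS16, Lemma 5.1.1] states that all bad events can be avoided if there are numbers $\pi_E\in[0,1)$ with $\Pr(E)\le\pi_E\prod(1-\pi_{E'})$, where the product runs over the neighbors of $E$ in a dependency graph. The choice $\pi_E=2\Pr(E)$ works, since the product is then at least $1/2$. ∎

## 5. Lower bounds and the optimal exponents

Neither upper bound can be improved by giving up causality. We begin with an example that shows the mechanism.

**Example 5.1 (The Cartesian grid).** Let $M=\mathbb R^2/2\pi\mathbb Z^2$, and let $X$ be the $L\times L$ grid, with $h=2\pi/L$. For $K\le B$, the functions in $E_B^{(K)}$ that depend only on the first coordinate form a space of dimension at least $B$. The projection of a sign vector onto their samples depends only on its $L$ column sums, which take at most $(L+1)^L$ values. Lemma 2.6 gives
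$$\mathcal E(X,E_B^{(K)})\ge\frac{\mu}{3L}(L+1)^{-2\pi\lambda}.$$
For large $\lambda$, $B=\lambda^3$ and $K=\lceil\lambda^2\rceil$, this is at least $\lambda^{-C\lambda}$. Theorem 4.6, applied with order $\lfloor c\lambda^2\rfloor$, provides a net with the same $h$ whose error for the same space is at most $e^{-c\lambda^2}$.

On a general manifold we replace the columns by small geodesic spheres. Each of them carries a number of samples that is polynomial in $\lambda$, so the resulting bound does not deteriorate as $B$ grows.

**Theorem 5.2.** *Let $\lambda$ be sufficiently large, and let $B$ be sufficiently large in terms of $\lambda$.*

(a) *For every $h$-net $X$ and every subspace $V\subset E_B$ of codimension at most $(B/\lambda^2)^m$, we have $\mathcal E(X,V)\ge e^{-C\lambda^m}$.*

(b) *There is an $h$-net $X$ such that $\mathcal E(X,V)\ge\lambda^{-C\lambda}$ for all these subspaces.*

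*Proof.* Part (a) is the usual volume bound. Apply Lemma 2.6 with $U_0=V|_X$, $Q=2^N$ and $\delta=0$, using $\dim V\ge cB^m$ and $N\le C(\lambda B)^m$.

For (b), let $k$ be the least even integer with $k\ge\lambda^2$, and put $T=40k$. We may assume $k\ge2m$.

*The net.* Choose a maximal $5T/B$-separated set $\mathcal C\subset M$. It has at least $c(B/T)^m$ points. About each of them, consider the closed annulus with radii $T/B$ and $2T/B$, and the geodesic spheres in it whose radii are multiples of $h/2$. On each sphere choose a maximal $h/2$-separated set, which we call a *ring*.

The union of the rings is $h/2$-separated and comes within $h$ of every point of the annuli. Add points outside the annuli for as long as this separation can be kept. The result is an $h$-net $X$.

Each annulus contains at most $3T\lambda$ rings, and each ring has at most $C(T\lambda)^m\le\lambda^C$ points. If we classify sign vectors by their sums over all rings, the number of classes therefore satisfies
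$$Q\le\lambda^{C\lambda k|\mathcal C|}. \tag{10}$$

*Radial test functions.* Let $\mathcal G$ be the $k$-dimensional space of functions
$$G(\rho)=\sin^k(\pi\rho/T)\sum_{l=0}^{k-1}c_l\cos(l\pi\rho/T),\qquad T\le\rho\le2T,$$
extended by zero. They lie in $H^k(\mathbb R)$. On $[T,2T]$ they are cosine polynomials of degree less than $2k$ in $\pi\rho/T$, so Parseval's identity gives $\|G^{(j)}\|_{L^2}\le(\pi/20)^j\|G\|_{L^2}$ for $j\le k$.

On radial functions in $\mathbb R^m$, the operator $\Delta^{k/2}$ is, up to sign, a product of $k$ factors $\partial_\rho$ or $\partial_\rho+(m-1)/\rho$. For $0\le l\le k$, each factor sends $\rho^{-l}G^{(j)}$ to $\rho^{-l}G^{(j+1)}$ plus a multiple of $\rho^{-l-1}G^{(j)}$ with coefficient at most $k+m$ in modulus. Since $\rho\ge T$,
$$\|\Delta^{k/2}G\|_{L^2(d\rho)}\le\Big(\frac\pi{20}+\frac{k+m}T\Big)^k\|G\|_{L^2(d\rho)}\le4^{-k}\|G\|_{L^2(d\rho)} .$$
Inserting the radial weight $\rho^{m-1}$ changes this estimate by a factor that depends only on $m$.

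Let $\mathcal F$ be the space of functions
$$\varphi=\sum_{z\in\mathcal C}G_z\big(B\operatorname{dist}(\cdot,z)\big),\qquad G_z\in\mathcal G.$$
Its dimension is $k|\mathcal C|$. As $B\to\infty$, the metric in normal coordinates dilated by $B$ converges smoothly to the Euclidean metric on the ball of radius $3T$, uniformly in the center. The space $\mathcal G$ is finite-dimensional and independent of $B$, and the summands of $\varphi$ have disjoint supports. Thus, for $B$ large in terms of $\lambda$,
$$\|\Delta^{k/2}\varphi\|_{L^2}\le C(B/4)^k\|\varphi\|_{L^2}\qquad(\varphi\in\mathcal F). \tag{11}$$

*Approximation from $E_B$.* Let $P_B$ be the orthogonal projection of $L^2(M)$ onto $E_B$, and put $\psi=\varphi-P_B\varphi$. The expansion of $\psi$ involves only eigenvalues above $B^2$. Since $hB\le1$ and $k\ge2m$, (11) gives
$$\|\psi\|_{L^2}+h^{2m}\|\Delta^m\psi\|_{L^2}\le C4^{-k}\|\varphi\|_{L^2}.$$
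In particular, $\|P_B\varphi\|_{L^2}\ge\frac12\|\varphi\|_{L^2}$ for large $\lambda$, so $P_B$ is injective on $\mathcal F$.

By the Sobolev inequality on disjoint balls of radius $h/4$ about the samples, together with elliptic regularity, $h^{m/2}\|\psi\|_X$ is at most a constant times the left side of the last display. Using (4), we conclude that
$$\|\varphi-P_B\varphi\|_X\le C4^{-k}\|P_B\varphi\|_X. \tag{12}$$

*Counting.* Let $U_0=(V\cap P_B\mathcal F)|_X$. Since $k|\mathcal C|\ge ck(B/\lambda^2)^m$, its dimension $D$ is at least $k|\mathcal C|/2$ for large $\lambda$. In particular, $D/N\ge\lambda^{-C}$.

Every $\varphi\in\mathcal F$ is constant on each ring and vanishes at all other samples. If $q$ and $q'$ have the same ring sums, then $q-q'$ is therefore orthogonal to $\varphi|_X$. By (12), the projection of $q-q'$ onto $U_0$ has norm at most $C4^{-k}\sqrt N$. Lemma 2.6 and (10) now give
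$$\mathcal E(X,V)+C4^{-\lambda^2}\ge\lambda^{-C\lambda}.$$
For large $\lambda$, the second term on the left is less than half of the right side. ∎

**Theorem 5.3.** *Let $\lambda$ be sufficiently large, let $B$ be sufficiently large in terms of $\lambda$, and let $V=E_B^{(K)}$ with $K=\lceil\lambda^m\rceil$. As $X$ ranges over all $h$-nets with $h=1/(\lambda B)$,*
$$\lambda^{-C\lambda}\le\sup_X\mathcal E(X,V)\le\lambda^{-c\lambda},\qquad e^{-C\lambda^m}\le\inf_X\mathcal E(X,V)\le e^{-c\lambda^m}.$$
*The upper bounds are attained by causal quantizers. If $M$ and its metric are real-analytic, the upper bounds hold for all $B\ge\lambda^m$.*

*Proof.* For large $B$, the codimension of $V$ is at most $K^m\le(B/\lambda^2)^m$, so Theorem 5.2 gives the lower bounds.

For the upper bounds, put $K_1=\lfloor c_0\lambda\log\lambda\rfloor$ and $K_2=\lfloor c_0\lambda^m\rfloor$ with a small constant $c_0\le1$. Both are at most $\lambda^m$, so $V$ is contained in $E_B^{(K_1)}$ and in $E_B^{(K_2)}$. Apply Theorem 4.4 with order $K_1$ and Theorem 4.6 with order $K_2$. For small $c_0$ and large $\lambda$, the base of the power in each estimate is at most $1/e$. The errors are then at most $e^{-K_1}$ and $e^{-K_2}$, respectively. In the analytic case, Lemma 3.6 requires only $B\ge\max\{K_1,K_2\}$. ∎

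## References

[ALS21] R. Alweiss, Y. P. Liu, and M. Sawhney, *Discrepancy minimization via a self-balancing walk*, Proc. 53rd ACM Symposium on Theory of Computing, 2021, 14–20.

[AS16] N. Alon and J. H. Spencer, *The probabilistic method*, 4th ed., Wiley, 2016.

[Ban98] W. Banaszczyk, *Balancing vectors and Gaussian measures of $n$-dimensional convex bodies*, Random Structures Algorithms **12** (1998), 351–360.

[BO06] P. T. Boufounos and A. V. Oppenheim, *Quantization noise shaping on arbitrary frame expansions*, EURASIP J. Appl. Signal Process. (2006), Article 53807.

[BPA07] B. G. Bodmann, V. I. Paulsen, and S. A. Abdulbaki, *Smooth frame-path termination for higher order sigma-delta quantization*, J. Fourier Anal. Appl. **13** (2007), 285–307.

[BPY06] J. J. Benedetto, A. M. Powell, and Ö. Yılmaz, *Sigma-delta ($\Sigma\Delta$) quantization and finite frames*, IEEE Trans. Inform. Theory **52** (2006), 1990–2005.

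[CG16] E. Chou and C. S. Güntürk, *Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements*, Constr. Approx. **44** (2016), 1–22.

[CR92] D. Coppersmith and T. J. Rivlin, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal. **23** (1992), 970–983.

[DD03] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math. **158** (2003), 679–710.

[DGK11] P. Deift, C. S. Güntürk, and F. Krahmer, *An optimal family of exponentially accurate one-bit sigma-delta quantization schemes*, Comm. Pure Appl. Math. **64** (2011), 883–919.

[FM11] F. Filbir and H. N. Mhaskar, *Marcinkiewicz–Zygmund measures on manifolds*, J. Complexity **27** (2011), 568–596.

[GFL26] S. Guo, E. X. Fang, and J. Lu, *Vector balancing via directional total variation*, arXiv:2609.11189 (2026).

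[GKK19] O. Graf, F. Krahmer, and S. Krause-Solberg, *One-bit sigma-delta modulation on the circle*, arXiv:1911.07647 (2019).

[Gün03] C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math. **56** (2003), 1608–1630.

[KaL26] S. R. Karingula and S. Lovett, *An elementary proof of the Komlós conjecture*, arXiv:2609.20979 (2026).

[KrL26] F. Krahmer and A. Lupoli, *Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on sigma-delta quantization along the rank-one lattice*, arXiv:2609.17276 (2026).

[KSW12] F. Krahmer, R. Saab, and R. Ward, *Root-exponential accuracy for coarse quantization of finite frame expansions*, IEEE Trans. Inform. Theory **58** (2012), 1069–1079.

[MN57] C. B. Morrey and L. Nirenberg, *On the analyticity of the solutions of linear elliptic systems of partial differential equations*, Comm. Pure Appl. Math. **10** (1957), 271–290.

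[SV26] G. Smirnov and R. Vershynin, *Discrepancy and Fisher information*, arXiv:2605.13107 (2026).

[Vaa79] J. D. Vaaler, *A geometric inequality with applications to linear forms*, Pacific J. Math. **83** (1979), 543–553.
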